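# Proper Learning of Linear Classifiers from Positive and Unlabeled Data in Polynomial Time, with a Sample Nearly Linear in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Lee, Yu and Li (2002) proved that a linear classifier in $d$ dimensions can be learned to error $\epsilon$ from $\tilde O(d/\epsilon)$ positive and unlabeled documents. Their learner solves a constrained optimization problem for which they had no efficient method. We ask how much data a polynomial-time algorithm needs if it too must return a linear classifier. We assume a linear target and rational features, but allow any distribution, no margin and an unknown class prior.

We show that any classifier with error at most $\epsilon$ and recall at least $1-\epsilon$ can be converted in polynomial time into a linear classifier with error $O(\epsilon)$, using $\tilde O(d/\epsilon)$ documents. With no classifier to start from, $\tilde O(d/\epsilon^2)$ documents suffice. When labels are flipped at random, $\tilde O(d/\epsilon^2)$ documents suffice to maximize recall minus acceptance rate to within $\epsilon$, and this is optimal up to logarithms. No sample bound depends on the bit length of the features. The method also gives proper learners for halfspaces under random classification noise and Massart noise, with samples nearly linear in $d$.

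## 1. Introduction

In partially supervised classification, also called positive-unlabeled learning, a learner receives a set $P$ of positive documents and a set $M$ of unlabeled ones. It never sees a negative label. Liu et al. (2002) showed that this costs little information. Among the functions of a class $F$ that accept all of $P$, choose one that accepts the fewest documents of $M$. If $F$ has VC-dimension $d$ and contains the target, then $\tilde O(d/\epsilon)$ documents give error $\epsilon$.

The class of interest for text is that of linear threshold functions, which contains the naive Bayes classifiers. Liu et al. observed that their optimization problem looks hard, and they used a heuristic in its place. Polynomial-time algorithms for this class do exist, but their sample bounds are larger polynomials in $d$. Since $d$ is the size of the vocabulary, this loses the main attraction of the theorem.

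We show that, for a linear target, a polynomial-time algorithm can return a linear classifier from a sample nearly linear in $d$. It does not find the exact optimum of the constrained problem. It attains the same kind of error and recall guarantee from $\tilde O(d/\epsilon^2)$ documents. Moreover, the requirement that the output be linear, called *properness*, accounts for only $\tilde O(d/\epsilon)$ of them, up to a constant factor in the error.

There are two obstacles. First, knowing almost all the labels does not by itself produce a linear classifier. Even when some halfspace fits 99% of given labels, it is NP-hard to find one that fits 51% (Guruswami & Raghavendra, 2009). Second, the standard algorithms correct their hypothesis over polynomially many rounds and use new data in each. Reusing data is dangerous, because without a margin a correction may rest on very few documents. Our algorithm has one component for each obstacle:

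- Given tentative labels, it either finds a linear classifier that fits nearly all of them, or builds a short list of corrections, one of which must be useful. This step does not look at which documents came from $P$.
- It chooses a correction at random and charges each document the square of its entry in the chosen vector. We prove that documents with a small total charge still behave like unused data. One sample therefore supports about $d$ rounds.

## 2. Related Work

Denis (1998) showed how to simulate statistical queries with positive and unlabeled examples. Lee and Liu (2003) and Elkan and Noto (2008) treat the problem as learning with label noise, as we do. Mansouri and Ben-David (2025) proved that $\Omega(d/\epsilon)$ positive examples are necessary, so the bound of Liu et al. is nearly tight when computation is free.

Blum et al. (1998) learned halfspaces with random classification noise in polynomial time, and Cohen (1997) did so properly. Diakonikolas et al. (2019) handled Massart noise. The closest work to ours is that of Chen et al. (2020), who gave a proper Massart learner and a cutting-plane procedure that converts an arbitrary classifier into a halfspace. Without a margin, the sample bounds in these papers are polynomials in $d$, $1/\epsilon$ and the bit length. Diakonikolas et al. (2021) removed the dependence on bit length with an improper learner.

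With margin $\gamma$, Chandrasekaran et al. (2024) and Diakonikolas and Zarifis (2024) learn properly from $\tilde O(\gamma^{-2}\epsilon^{-2})$ examples. The margin can be exponentially small even for Boolean features, and Chandrasekaran et al. ask for efficient learners whose sample size is linear in $d$ and independent of it. Theorem 4 gives proper ones, up to logarithms. We know of no earlier proper polynomial-time learner with this property.

Several of our tools are borrowed:

- Lemma 5 is a version of the rescaling of Forster (2002), in the form with a subspace alternative used by Diakonikolas et al. (2021).
- Bounding a correlation through the columns of a projector appears in Cohen and Peng (2015).
- Interrupting the ellipsoid method when no cut is found is the round-or-cut technique (Carr et al., 2000).
- Our random choice is the exponential mechanism (McSherry & Talwar, 2007), used iteratively as in Hardt et al. (2012).
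- Dwork et al. (2015) showed that privacy permits data reuse, and Feldman and Zrnic (2021) gave each individual a separate privacy budget.
- The moment computation in Lemma 7 follows the method of Chatterjee (2007).

## 3. Theoretical Guarantees

A document is a vector $x\in\mathbb Q^d$ whose first coordinate is 1. Let $F$ be the class of functions $x\mapsto \mathbf 1[w\cdot x\ge0]$, which has VC-dimension $d$. Examples $(X,Y)$, with $Y\in\{0,1\}$, follow an arbitrary distribution $D$, and $\nu=\Pr[Y=1]>0$ is unknown. The learner gets independent samples $P$ of size $n_1$ from $D_{X|Y=1}$ and $M$ of size $n_2$ from $D_X$. The expected recall of $f$ is $\mathrm{ER}(f)=\Pr[f(X)=1\mid Y=1]$.

Throughout, $\epsilon,\delta\in(0,1/2]$ and $\ell=\log_2(d/(\epsilon\delta))$. The letter $C$ denotes a sufficiently large absolute constant, which may change between occurrences. An algorithm is *efficient* if it runs in randomized time polynomial in the bit length of its input and in $1/\delta$. All proofs are in the appendix.

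### 3.1 Noiseless Case

Here $Y=f_t(X)$ for some $f_t\in F$.

**Theorem 1.** *There is an efficient algorithm with the following property in the noiseless case. It is given black-box access to any classifier $h$, independent of $P$ and $M$, with $\Pr[h(X)\ne Y]\le\epsilon$ and $\mathrm{ER}(h)\ge1-\epsilon$. If*
$$n_1,n_2\ge Cd\ell^2/\epsilon,$$
*then with probability at least $1-\delta$ it returns $\hat f\in F$ with $\Pr[\hat f(X)\neq Y]\le C\epsilon$ and $\mathrm{ER}(\hat f)\ge1-C\epsilon$.*

Thus any efficient learner with these error and recall guarantees can be made proper. The additional sample is within logarithmic factors of the one Liu et al. need with unlimited computation.

**Theorem 2.** *There is an efficient algorithm with the following property in the noiseless case. If*
$$n_1,n_2\ge Cd\ell^4/\epsilon^2,$$
*then with probability at least $1-\delta$ it returns $\hat f\in F$ with*
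$$\Pr[\hat f(X)\ne Y]\le\epsilon,\qquad \mathrm{ER}(\hat f)\ge1-C\,\frac{d\ln n_1+\ln(1/\delta)}{n_1}.$$

The dependence on $d$ is optimal up to logarithms, and the recall bound has the same order as that of the exact optimizer. The dependence on $\epsilon$ is worse than the information-theoretic one by a factor $1/\epsilon$.

### 3.2 Noisy Case

Now let the labels of some $f_t\in F$ be flipped at unknown rates: $\Pr[Y=1\mid X]=\eta_{f_t(X)}$ with $\eta_0<\eta_1$. The criterion
$$G(f)=\mathrm{ER}(f)-\Pr[f(X)=1]$$
is then maximized over all classifiers by $f_t$.

**Theorem 3.** *In this model, if $n_1,n_2\ge Cd\ell^4/\epsilon^2$, an efficient algorithm returns $\hat f\in F$ with $G(\hat f)\ge G(f_t)-\epsilon$ with probability at least $1-\delta$. For $d\ge3$, $\epsilon\le1/20$ and $\delta\le1/4$, every algorithm with this guarantee needs $n_1=\Omega(d/\epsilon^2)$, even if it is inefficient or improper.*

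Every classifier $f$ with $\mathrm{ER}(f)\ge\mathrm{ER}(\hat f)$ then has $\Pr[f(X)=1]\ge\Pr[\hat f(X)=1]-\epsilon$. So $\hat f$ nearly solves the population form of the recall-constrained problem of Liu et al., at a recall level that the algorithm chooses itself.

The method also applies to ordinary labeled data.

**Theorem 4.** *Suppose labeled examples are available, and each label of $f_t\in F$ is flipped independently with probability $\eta(x)$. Efficient algorithms return $\hat f\in F$ with $\Pr[\hat f(X)\ne Y]\le\eta+\epsilon$, with probability at least $1-\delta$, from*

*(a) $O(d\ell^4/\epsilon^2)$ examples, if $\eta(x)$ equals an unknown constant $\eta<1/2$;*

*(b) $O_\eta(d\ell^4/\epsilon^{5/2})$ examples, if $\eta(x)\le\eta$ for a fixed known $\eta<1/2$.*

## 4. The Proposed Technique

### 4.1 Marked documents

To form a *marked example* $(X,S)$, toss a fair coin. On heads take an unused document of $P$ and set $S=1$. On tails take one of $M$ and set $S=0$. Then $X$ has law $Q=(D_{X|Y=1}+D_X)/2$, and
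$$\Pr[S=1\mid X]=a_{f_t(X)},\qquad a_j=\frac{\eta_j}{\nu+\eta_j}. \tag{1}$$
In the noiseless case $a_0=0$ and $a_1\ge1/2$. Suppose for now that $a_0$ and $a_1$ are known.

Fix a pool of documents $x_1,\dots,x_n$ and let $y_i=2f_t(x_i)-1$. Given the pool, the marks $s_i$ are independent. With $\sigma=2/(a_1-a_0)$, the variable $\tilde y_i=\sigma\,(s_i-(a_0+a_1)/2)$ has mean $y_i$. The main analysis needs only the weaker assumption
$$\tilde y_i=\sigma s_i-\sigma',\qquad \bar y_i:=E\tilde y_i,\qquad y_i\bar y_i\ge1, \tag{2}$$
for known constants $\sigma\ge2$ and $\sigma'$.

We also allow a set $P_0$ of documents with $f_t=1$, independent of the marks, that the output must accept. It may be empty. By slightly raising the constant term of $f_t$, we fix a vector $w^*$ with $y_i\,w^*\cdot x_i>0$ for all $i$ and $w^*\cdot x>0$ on $P_0$. This vector does not depend on the marks. We set $\operatorname{sgn}(0)=1$.

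### 4.2 Flat weightings

For a nonzero vector $\alpha\in\mathbb Q_{\ge0}^n$, let $\Pi_\alpha$ be the orthogonal projector onto $\{(\alpha_i\,w\cdot x_i)_{i\le n}:w\in\mathbb R^d\}$. Call $\alpha$ *$\tau$-flat* if every diagonal entry of $\Pi_\alpha$ is at most $\tau$.

**Lemma 5.** *Given more than $2d/\tau$ documents of the pool, a $\tau$-flat weighting supported on them can be computed in deterministic polynomial time.*

The columns $q_j$ of such a projector vanish outside the support of $\alpha$. They satisfy $\|q_j\|_2^2\le\tau$ and $\|q_j\|_\infty\le\tau$. Every $z$ in the range of $\Pi_\alpha$ equals $\sum_jz_jq_j$. Hence, for every $v\in\mathbb R^n$,
$$\|z\|_2\le\sqrt\tau\,\|z\|_1,\qquad \langle z,v\rangle\le\|z\|_1\max_j|\langle q_j,v\rangle|. \tag{3}$$
So if the unknown vector $(\alpha_i\,w^*\cdot x_i)_i$ correlates with a residual, one of $n$ known vectors does too.

### 4.3 Step 1: A linear classifier or a list of corrections

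**Lemma 6.** *Let $I\subseteq\{1,\dots,n\}$, $p\in\mathbb Q^n$, $m\in\mathbb N$ and $\tau=3d/m$. A deterministic polynomial-time algorithm returns one of the following:*

*(i) a vector $w$ with $w\cdot x>0$ on $P_0$, such that $p_i\,w\cdot x_i\le0$ for fewer than $m$ indices $i\in I$;*

*(ii) at most $d+1$ $\tau$-flat weightings supported on $I$, at least one of which satisfies $\sum_i\alpha_ip_i\,w^*\cdot x_i\le0$.*

The true labels make this sum positive for every weighting. In case (ii), therefore, (3) supplies a column along which $p$ can be improved.

### 4.4 Step 2: Correcting the scores

The algorithm keeps a score $g_i$ for each document. Fix an integer $K\ge1$ and put $\rho=2^{-K}$. Let $\psi$ be the even convex function with $\psi(0)=0$ whose derivative interpolates linearly between the values
$$\psi'(k)=1-2^{-k},\qquad k=0,\dots,K,$$
and has slope 1 beyond $K$. All slopes of $\psi'$ lie in $[\rho,1]$. The algorithm tries to decrease
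$$J(g)=\sum_i\psi(g_i)-\langle\tilde y,g\rangle .$$

Its other parameters are an integer $m$, a number $H\ge m$ and an even integer $L\ge2\ln(4nd)$. Put
$$\tau=\frac{3d}m,\qquad T=\lceil49\tau H\rceil,\qquad \beta=32\tau L,\qquad B=\frac{4H}{\rho m}.$$
Document $i$ has a *charge* $c_i$ and a *level* $k_i=\min(\lfloor|g_i|\rfloor+1,K)$. For $1\le k<K$, it is *available at level $k$* if $k_i=k$ and $c_i\le2^{-k}B$. It is *available at level 0* if $c_i\le B$.

> **Descend**$(g^{(0)})$. Set $g=g^{(0)}$ and all $c_i=0$. Repeat for $T$ rounds:
>
> 1. If some level $k\in\{1,\dots,K-1\}$ has at least $2^km$ available documents, take the least such $k$. Compute a $2^{-k}\tau$-flat weighting on those documents and go to line 4.
> 2. Otherwise set $k=0$. Apply Lemma 6 to the documents available at level 0, with $p_i=\psi'(g_i)$. In case (ii), go to line 4.
> 3. In case (i), *record* $w$, replace $g$ by $g-\operatorname{sgn}(g)$, and end the round.
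> 4. List the vectors $\pm2^kq/(4\tau)$, for all columns $q$ of the projectors of the weightings just found.
> 5. Draw $\Delta$ from the list with probability proportional to $e^{-\beta J(g+\Delta)}$. Add $\Delta$ to $g$, and add $\Delta_i^2$ to each $c_i$.

*Figure 1. The descent. Only line 5 reads the marks.*

Line 1 pushes uncertain scores away from zero. Line 2 repairs sign patterns for which no linear classifier was found. Line 3 shrinks the scores, which lowers $J$ if many of them are confidently wrong.

Let $\bar J$ be $J$ with $\bar y$ in place of $\tilde y$. Let $g^*$ be its minimizer, and put $\Psi(g)=\bar J(g)-\bar J(g^*)$. Strong convexity gives
$$\Psi(g)\ge\frac\rho2\|g-g^*\|_2^2. \tag{4}$$
The parameter $H$ will be an upper bound on $\Psi(g^{(0)})$.

### 4.5 Selecting a classifier

For Theorem 1 we take $K=1$, start from the predictions of $h$, and keep the first recorded classifier. For Theorems 2 and 3 we work in stages. Each stage starts from the current classifier and selects a recorded one with half the error, using held-out examples. Since $a_0$ and $a_1$ are unknown, we try all values on a grid and make one more held-out selection at the end.

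## 5. Conclusions

For linear targets, an efficient learner can return a linear classifier from positive and unlabeled samples nearly linear in the dimension, under any distribution. Making a given accurate classifier linear takes no more data, up to logarithms, than the original bound of Liu et al. With randomly flipped labels, our total sample size is optimal up to logarithms.

We have not determined whether the extra factor $1/\epsilon$ in Theorem 2 is necessary for efficient algorithms, or whether the exponent $5/2$ in Theorem 4(b) can be lowered to 2. The algorithm uses the ellipsoid method and has large constants. We report no experiments and make no claim about its practical speed.

## References

Blum, A., Frieze, A., Kannan, R., & Vempala, S. (1998). A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica, 22*.

Carr, R., Fleischer, L., Leung, V., & Phillips, C. (2000). Strengthening integrality gaps for capacitated network design and covering problems. *SODA*.

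Chandrasekaran, G., Kontonis, V., Stavropoulos, K., & Tian, K. (2024). Learning noisy halfspaces with a margin: Massart is no harder than random. *NeurIPS*. arXiv:2501.09851.

Chatterjee, S. (2007). Stein's method for concentration inequalities. *Probability Theory and Related Fields, 138*.

Chen, S., Koehler, F., Moitra, A., & Yau, M. (2020). Classification under misspecification: Halfspaces, generalized linear models, and evolvability. *NeurIPS*.

Cohen, E. (1997). Learning noisy perceptrons by a perceptron in polynomial time. *FOCS*.

Cohen, M. B., & Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. *STOC*.

Denis, F. (1998). PAC learning from positive statistical queries. *ALT*.

Diakonikolas, I., Gouleakis, T., & Tzamos, C. (2019). Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*.

Diakonikolas, I., Kane, D., & Tzamos, C. (2021). Forster decomposition and learning halfspaces with noise. *NeurIPS*.

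Diakonikolas, I., & Zarifis, N. (2024). A near-optimal algorithm for learning margin halfspaces with Massart noise. *NeurIPS*. arXiv:2501.09691.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., & Roth, A. (2015). Preserving statistical validity in adaptive data analysis. *STOC*.

Elkan, C., & Noto, K. (2008). Learning classifiers from only positive and unlabeled data. *KDD*.

Feldman, V., & Zrnic, T. (2021). Individual privacy accounting via a Rényi filter. *NeurIPS*.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences, 65*.

Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric algorithms and combinatorial optimization*. Springer.

Guruswami, V., & Raghavendra, P. (2009). Hardness of learning halfspaces with noise. *SIAM Journal on Computing, 39*.

Hardt, M., Ligett, K., & McSherry, F. (2012). A simple and practical algorithm for differentially private data release. *NIPS*.

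Haussler, D. (1992). Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation, 100*.

Lee, W. S., & Liu, B. (2003). Learning with positive and unlabeled examples using weighted logistic regression. *ICML*.

Liu, B., Lee, W. S., Yu, P. S., & Li, X. (2002). Partially supervised classification of text documents. *ICML*.

Mansouri, F., & Ben-David, S. (2025). Learning from positive and unlabeled examples: Finite size sample bounds. arXiv:2507.07354.

McSherry, F., & Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.

## 6. Appendix

Besides the inequalities of Chernoff, Hoeffding, Bernstein and Pinsker, we use two published results.

**Fact A** (Haussler, 1992; see also Liu et al., 2002, Corollary 5). If $n\ge C(d\ln(2/\epsilon)+\ln(1/\delta))/\epsilon$, then with probability at least $1-\delta$ over $n$ independent documents, every $f\in F$ disagrees with $f_t$ with probability at most $\epsilon$ plus three times its empirical disagreement. With $\epsilon^2$ in the denominator, the empirical means of any $[0,1]$-valued class of pseudo-dimension at most $d$ are uniformly within $\epsilon$ of their expectations, with the same probability.

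**Fact B** (Grötschel et al., 1988, Section 6.4). Let a rational polyhedron be given by a separation oracle and a bound on the bit length of its defining inequalities. The ellipsoid method finds a point in it, or declares it empty, in oracle-polynomial time.

### 6.1 The deterministic lemmas

**Proof.** (Lemma 5) Scale the documents to integer vectors; the scaling is absorbed into the weights. Let $r$ be the rank of the current set, and keep $r$ coordinates on which it has rank $r$. This does not change the projectors.

Start with $\alpha_i=2^{-j_i}$ and all $j_i=0$. While some diagonal entry $(\Pi_\alpha)_{ii}$ exceeds $\tau$, increase that $j_i$ by one. For $j\ge0$, let $N_j$ be the number of documents with $j_i>j$, and let $r_j$ be the rank of the others. Whenever some $j$ has $N_j>0$ and $r-r_j\ge\tau N_j/2$, delete these $N_j$ documents and restart.

Each restart lowers the rank and deletes at most $2/\tau$ documents per unit of rank lost. So there are at most $d$ restarts, and the set never becomes empty.

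It remains to bound the number $N=\sum_ij_i=\sum_jN_j$ of steps made without triggering a restart. Let $V=\det\sum_i\alpha_i^2x_ix_i^\top$, with initial value $V_0$. A step multiplies $V$ by $1-\frac34(\Pi_\alpha)_{ii}$, so $V\le V_0e^{-3\tau N/4}$. A basis $\mathcal B$ chosen greedily in increasing order of $j_i$ satisfies
$$\sum_{i\in\mathcal B}j_i=\sum_j(r-r_j)\le\tau N/2 .$$
By the Cauchy–Binet formula and integrality, $V\ge4^{-\tau N/2}$. Thus $N\le18\ln V_0/\tau$, which is polynomial in the input length. □

**Proof.** (Lemma 6) For each $m$-element set $R\subseteq I$, let $\alpha^R$ be the weighting from Lemma 5 and put $v_R=\sum_i\alpha_i^Rp_ix_i$. Consider the inequalities
$$w\cdot x\ge1\quad(x\in P_0),\qquad w\cdot v_R\ge1\quad(R\subseteq I,\ |R|=m).$$
Each has polynomial bit length. Run the algorithm of Fact B, treating a query $w$ as follows.

If an inequality of the first kind fails, return it. Otherwise, if at least $m$ indices of $I$ have $p_i\,w\cdot x_i\le0$, let $R$ consist of the first $m$. Then $w\cdot v_R\le0$, so return that inequality. (If $v_R=0$, stop and output $\alpha^R$, which satisfies (ii).) If neither case applies, stop and output $w$, which satisfies (i). Any point of the polyhedron also satisfies (i).

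Suppose the method declares the polyhedron empty. Its run is also a valid run for the polyhedron defined by the returned inequalities alone, so these are infeasible. Use linear programming to reduce them to a minimal infeasible subsystem. By Helly's theorem it has at most $d+1$ members. Output the weightings that occur in it. If all of them had $w^*\cdot v_R>0$, a large multiple of $w^*$ would satisfy the subsystem. Hence (ii) holds. □

### 6.2 Reusing the marks

**Lemma 7.** *Let $s_1,\dots,s_n\in\{0,1\}$ be independent with means $u_i$. In each of a fixed number of rounds, a vector $\Delta$ is drawn from a finite list with probability proportional to $\pi(\Delta)e^{b\langle\Delta,s\rangle}$. The list and the weights $\pi>0$ are functions of the earlier draws, and every listed vector has $\|\Delta\|_\infty\le1/4$. Let $c_i$ be the sum of $\Delta_i^2$ over all draws. Let $1\le\lambda\le1/b$, let $L\ge2\ln(2n)$ be an even integer, and put*
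$$\kappa_i=L/\lambda+3\lambda b^2c_i .$$
*If $z\in\mathbb R^n$ is a function of the draws, then with probability at least $1-e^{-L}$,*
$$|\langle z,s-u\rangle|\le4\Big(\sum_i\kappa_i|z_i|+\sqrt L\,\|z\|_2\Big).$$

**Proof.** Let $\omega$ be the sequence of draws, and let $s^{(i)}$ be $s$ with bit $i$ flipped. Put
$$\Lambda_i=\ln\frac{\Pr[\omega\mid s^{(i)}]}{\Pr[\omega\mid s]},$$
where both probabilities are defined by the sampling rule.

*The effect of one mark.* Fix $s$ and $i$. Write $a=b(1-2s_i)\Delta_i$, and let $E'$ denote expectation over one round's draw given the past. That round contributes $a-\ln E'e^a$ to $\Lambda_i$.

Let $\mu=\pm\lambda$ and $x=\mu a$, so that $|x|\le1/4$. In this range $e^{x-3x^2}\le1+x-x^2$. Also $E'a\le\ln E'e^a\le E'(a+a^2)$. Since $\lambda\ge1$, this gives $\mu\ln E'e^a\ge E'(x-x^2)$. Therefore
$$E'e^{x-3x^2}\le e^{E'(x-x^2)}\le(E'e^a)^\mu .$$
Iterating over the rounds yields $E\exp(\pm\lambda\Lambda_i-3\lambda^2b^2c_i)\le1$.

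Let $Z=\max_i|\Lambda_i|/\kappa_i$. For $t\ge1$, Markov's inequality gives $\Pr[Z>t]\le2ne^{-tL}\le e^{-tL/2}$. Consequently
$$EZ^L\le1+(2/L)^LL!\le3^L .$$
Let $v_i=\Pr[s_i=1\mid\omega,(s_j)_{j\ne i}]$. If $0<u_i<1$, Bayes' rule shows that the log-odds of $v_i$ and $u_i$ differ by $|\Lambda_i|$. Otherwise $v_i=u_i$. In both cases $|v_i-u_i|\le\kappa_iZ/4$.

*Concentration.* The $\kappa_i$ are functions of $\omega$. We may therefore rescale $z$ so that $\sum_i\kappa_i|z_i|+\sqrt L\|z\|_2=1$ whenever $z\neq0$. With $W=\langle z,s-u\rangle$,
$$EW^L\le\sum_iE\big[z_i(s_i-v_i)W^{L-1}\big]+\tfrac14E\big[Z|W|^{L-1}\big].$$
Condition on $\omega$ and $(s_j)_{j\ne i}$, and let $W_0$ and $W_1=W_0+z_i$ be the two possible values of $W$. By convexity of $t^{L-2}$, the conditional expectation of the $i$th summand is
$$v_i(1-v_i)z_i\big(W_1^{L-1}-W_0^{L-1}\big)\le\frac{L-1}2z_i^2\,v_i(1-v_i)\big(W_0^{L-2}+W_1^{L-2}\big).$$
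This is at most $\frac{L-1}2z_i^2$ times the conditional expectation of $W^{L-2}$.

Since $\|z\|_2^2\le1/L$, Hölder's inequality shows that $R=(EW^L)^{1/L}$ satisfies $R^2\le\frac12+\frac34R$. So $R<1.2$, and $\Pr[|W|>4]\le0.3^L\le e^{-L}$. □

### 6.3 Analysis of the descent

**Proposition 8.** *Assume (2). Let $g^{(0)}$ be fixed independently of the marks, with $\Psi(g^{(0)})\le H$. Suppose that*
$$\theta:=\frac{\sigma^2L^2\tau}{\rho}\le2^{-13}\sqrt{m/H}. \tag{5}$$
*Every recorded $w$ accepts $P_0$, and it agrees with $\operatorname{sgn}(g)$ on all but $2m$ documents, where $g$ is the score vector at the start of that round. With probability at least $1-(2T+2)e^{-L}$:*

*(a) some round records a classifier, and the first such round starts with $\Psi(g)\le7H$;*

*(b) some recording round starts with $\langle\bar y,\operatorname{sgn}g\rangle\ge n-6Km-5\rho n$.*

**Proof.** *Charges.* Since $\tau H\ge3d$, we have $T\le50\tau H$. A vector listed at level $k$ satisfies
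$$\|\Delta\|_\infty\le\tfrac14,\qquad\|\Delta\|_2^2\le\frac{2^k}{16\tau}. \tag{6}$$
Hence $\sum_ic_i\le T/(16\tau\rho)\le Bm$ at all times. Fewer than $m$ documents are therefore unavailable at level 0. With Lemma 6(i), this proves the first assertion.

*Noise in one round.* Let $\xi=\tilde y-\bar y=\sigma(s-Es)$. Line 5 has the form required by Lemma 7, with $b=\beta\sigma$. A recording round counts as a draw from the list $\{0\}$.

Take $\lambda=64\sigma L/\rho$. Then $\lambda b=2^{11}\theta\le1$, and
$$3\sigma\lambda b^2B=\frac{3\cdot2^{18}\,\theta^2H}{Lm}\le\frac1{64}.$$
So for any one vector $z$ determined by the draws before a given round, with probability at least $1-e^{-L}$,
$$|\langle z,\xi\rangle|\le\frac1{16}\sum_i\Big(\rho+\frac{c_i}B\Big)|z_i|+4\sigma\sqrt L\,\|z\|_2 . \tag{7}$$
We apply (7) to one vector per round. That vector may depend on $w^*$, which is fixed.

*Rounds that draw a correction.* Let $p_i=\psi'(g_i)$ and $z_i=\alpha_i\,w^*\cdot x_i$. For $k\ge1$, $\alpha$ is the weighting of line 1. For $k=0$, it is the first weighting that satisfies the inequality in Lemma 6(ii).

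We have $z\neq0$, and (2) gives $\langle z,\bar y\rangle\ge\|z\|_1$. If $k\ge1$, then $|p_i|\le1-2^{-k}$ on the support of $z$. If $k=0$, then $\langle z,p\rangle\le0$. In both cases
$$\langle z,\bar y-p\rangle\ge2^{-k}\|z\|_1 .$$
On the support of $z$ we have $c_i/B\le2^{-k}$. By (3) and (5),
$$\sigma\sqrt L\,\|z\|_2\le\sqrt{\theta\rho\,2^{-k}}\,\|z\|_1\le2^{-k}\|z\|_1/32 .$$
Thus (7) gives $|\langle z,\xi\rangle|\le2^{-k}\|z\|_1/4$. By (3), some signed column $q$ has $\langle q,\tilde y-p\rangle\ge\frac34\,2^{-k}$.

For $i$ in the support of $q$, the slope of $\psi'$ within distance $1/4$ of $g_i$ is at most $2\cdot2^{-k}$. By (6), the listed vector $\Delta=2^kq/(4\tau)$ therefore satisfies
$$J(g+\Delta)-J(g)\le-\langle\Delta,\tilde y-p\rangle+2^{-k}\|\Delta\|_2^2\le-\frac3{16\tau}+\frac1{16\tau}=-\frac1{8\tau}.$$
The list has at most $2n(d+1)\le e^L-1$ members. Except with probability $e^{-L}$, the drawn vector is within $2L/\beta=1/(16\tau)$ of the best. The round then lowers $J$ by at least $1/(16\tau)$.

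*Recording rounds.* Consider $\sum_i2^{-k_i}$. At each level from 1 to $K-1$, the available documents contribute less than $m$. The unavailable documents of these levels contribute at most $\sum_ic_i/B\le m$ in total. Level $K$ contributes at most $\rho n$. Hence $\sum_i2^{-k_i}\le Km+\rho n$.

Since $|g_i|-1\ge k_i-2$, convexity gives
$$\psi(|g_i|-1)-\psi(|g_i|)\le-\psi'(k_i-2)\le-1+4\cdot2^{-k_i}.$$
Apply (7) to $z=\operatorname{sgn}g$. We have $\sigma\sqrt{Ln}\le\rho n/8+2\sigma^2L/\rho\le(\rho n+m)/8$, so $|\langle z,\xi\rangle|\le\rho n+m$. Therefore
$$J(g-\operatorname{sgn}g)-J(g)\le\langle\bar y,\operatorname{sgn}g\rangle-n+4Km+5\rho n+m .$$
If the inequality in (b) fails in this round, $J$ falls by at least $m\ge1/(16\tau)$.

*The total decrease is bounded.* The vector $g$ is determined by the sequence of draws. So over $T$ rounds it takes values in a fixed set of size at most $e^{LT}$. By Hoeffding's inequality and a union bound, with probability at least $1-2e^{-L}$ every $g$ in this set satisfies
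$$|\langle\xi,g-g^*\rangle|\le\sigma\sqrt{LT}\,\|g-g^*\|_2\le\frac{\Psi(g)}2+\frac{\sigma^2LT}\rho\le\frac{\Psi(g)}2+\frac T{64\tau}.$$
The middle step uses (4). Also $J(g)-J(g^*)=\Psi(g)-\langle\xi,g-g^*\rangle$.

Suppose each of the first $t$ rounds lowers $J$ by at least $1/(16\tau)$. Applying the last two relations to $g^{(0)}$ and to the resulting vector $g^{(t)}$ gives
$$0\le\Psi(g^{(t)})\le3H+\frac T{16\tau}-\frac t{8\tau}. \tag{8}$$
For $t=T$ the right side is negative. So some round fails to lower $J$ by this amount, and it must be a recording round that satisfies (b). Applying (8) to the rounds before the first recording round gives $\Psi\le3H+50H/16\le7H$, which is (a).

The failure probabilities sum to at most $(2T+2)e^{-L}$. □

In all our applications $T$ is polynomially bounded. Each correction is rational, with bit length polynomial in that of the documents. The scores are obtained by adding at most $T$ such vectors to $g^{(0)}$, so they too have polynomial bit length. Line 5 can be sampled in polynomial time to within any inverse-polynomial total variation distance. The descent is therefore efficient.

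### 6.4 Proofs of the theorems

For marked examples $(X,S)$, write $\operatorname{err}(f)=\Pr[f(X)\ne f_t(X)]$. If $\Pr[S=1\mid X]=a_{f_t(X)}$ and $c\in[a_0,a_1]$, define
$$\operatorname{Reg}_c(f)=E\big[(f_t(X)-f(X))(S-c)\big]=E\big[\,|a_{f_t(X)}-c|\;\mathbf 1[f(X)\neq f_t(X)]\,\big].$$
The empirical version of $\operatorname{Reg}_c$ can be minimized over a list without knowing $f_t$.

When $\bar y=y$, we have $g^*=Ay$ with $A=K+\rho\le3K/2$. The starting vector $g_i^{(0)}=A(2h(x_i)-1)$ then satisfies
$$\Psi(g^{(0)})=2A\cdot\#\{i:h(x_i)\ne f_t(x_i)\}. \tag{9}$$

We take $L$ to be an even integer of size $C\ell$, large enough that the failure probabilities below sum to at most $\delta/2$.

To handle unknown $a_0<a_1$ with $N$ marked examples, we run the algorithm for every pair on a grid of mesh $1/\lceil4N/\delta\rceil$. Rounding $a_0$ down and $a_1$ up to the grid changes the law of the examples by at most $\delta/4$ in total variation. At that cost in probability, we may analyze one run as though its values were exact.

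**Proof.** (Theorem 1) Under $Q$ we have $\operatorname{err}(h)\le\epsilon$. Take a pool of $n=\lceil CdL^2/\epsilon\rceil$ marked examples. By the Chernoff bound, $h$ errs on at most $2\epsilon n$ of them.

Set $K=1$, $m=\lceil\epsilon n\rceil$ and $H=6m$. By (9), $\Psi(g^{(0)})\le H$. Since $\sigma\le4$, we have $\theta\le96dL^2/m$, and (5) holds.

By (4), the number of wrong signs in $g$ is at most $2\Psi(g)$. Proposition 8(a) shows that the first recorded classifier errs on at most $14H+2m=86m$ documents of the pool. By Fact A, it has $\operatorname{err}=O(\epsilon)$.

Each grid value gives at most one candidate. Choose $\hat f$ to minimize the empirical $\operatorname{Reg}_{1/4}$ on $n$ new examples. For each candidate $f$, the variable being averaged is bounded by 1, has second moment at most $\operatorname{err}(f)$, and has mean between $\frac14\operatorname{err}(f)$ and $\frac34\operatorname{err}(f)$. By Bernstein's inequality, each empirical mean is within $\frac18\operatorname{err}(f)+O(L/n)$ of its expectation. Hence
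$$\operatorname{err}(\hat f)\le7\min_f\operatorname{err}(f)+O(L/n)=O(\epsilon).$$
Finally, $2\operatorname{err}(\hat f)=\Pr_D[\hat f(X)\ne Y]+1-\mathrm{ER}(\hat f)$. □

**Lemma 9.** *Suppose $\Pr[S=1\mid X]=a_{f_t(X)}$ with $f_t\in F$ and unknown $a_0<a_1$, and let $c\in[a_0,a_1]$ be known. From $O(d\ell^4/\epsilon^2)$ marked examples, an efficient algorithm returns $\hat f\in F$ that accepts $P_0$ and has $\operatorname{Reg}_c(\hat f)\le\epsilon$ with probability at least $1-\delta$.*

**Proof.** First suppose that $a_0$ and $a_1$ are known, and let $\gamma=a_1-a_0=2/\sigma$. Stage $j=0,1,\dots$ starts with a classifier $h\in F$ that accepts $P_0$ and has $\operatorname{err}(h)\le\epsilon_j:=2^{-j}$. Initially $h\equiv1$. We stop as soon as $\gamma\epsilon_j\le\epsilon/2$. Otherwise we draw a new pool and set
$$K=j+8,\qquad n=\Big\lceil\frac{Cd\sigma^2L^2K^2}{\epsilon_j^2}\Big\rceil,\qquad m=\Big\lfloor\frac{\epsilon_jn}{256K}\Big\rfloor,\qquad H=6K\epsilon_jn .$$
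By the Chernoff bound and (9), $\Psi(g^{(0)})\le H$. Here $\rho=\epsilon_j/256$, so
$$\theta=O\Big(\frac{d\sigma^2L^2K}{\epsilon_j^2n}\Big)=O\Big(\frac1{CK}\Big),\qquad\sqrt{m/H}=\Omega(1/K).$$
Thus (5) holds for large $C$.

By Proposition 8(b), some recorded classifier errs on at most
$$3Km+\tfrac52\rho n+2m\le\epsilon_jn/32$$
documents of the pool. By Fact A, it has $\operatorname{err}\le\epsilon_j/4$.

On $n$ new examples, select the recorded $w$ with the largest average of $\tilde y\operatorname{sgn}(w\cdot x)$. This variable is bounded by $\sigma$ and has mean $1-2\operatorname{err}$. By Hoeffding's inequality, all the averages are accurate to within $\epsilon_j/4$. The selected classifier has $\operatorname{err}\le\epsilon_j/2$, as the next stage requires.

Every stage that is run has $\sigma/\epsilon_j<4/\epsilon$ and $K=O(\ell)$. The pool sizes grow geometrically, so their sum is $O(d\ell^4/\epsilon^2)$, whatever $\gamma$ is. The last classifier has $\operatorname{Reg}_c\le\gamma\operatorname{err}\le\epsilon/2$.

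For unknown $a_0$ and $a_1$, run this procedure for all grid pairs on the same examples. The rounded pair has a gap of at least $\gamma$, so its output still has $\operatorname{Reg}_c\le\epsilon/2$. Minimizing the empirical $\operatorname{Reg}_c$ over the outputs on $O(\ell/\epsilon^2)$ new examples loses at most $\epsilon/2$, by Hoeffding's inequality. □

**Proof.** (Theorem 2) Reserve half of $P$ as $P_0$, and form marked examples from the other half and $M$. Apply Lemma 9 with $c=1/4$, accuracy $\epsilon/8$ and confidence parameter $\delta/2$. Since $\operatorname{Reg}_{1/4}\ge\operatorname{err}/4$, we get $\Pr_D[\hat f(X)\ne Y]\le2\operatorname{err}(\hat f)\le\epsilon$. The classifier makes no error on $P_0$, so Fact A applied to $D_{X|Y=1}$ gives the recall bound. □

**Proof.** (Theorem 3) Take $P_0=\emptyset$. By (1), $a_0<a_1$, and $ES=1/2$ lies in $[a_0,a_1]$. The construction of the marks gives $G(f)=4E[f(X)(S-\frac12)]$. So $G(f_t)-G(f)=4\operatorname{Reg}_{1/2}(f)\ge0$, and Lemma 9 gives the upper bound.

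For the lower bound we use Assouad's method. Let $k=\lfloor(d-1)/2\rfloor$ and $\gamma=5\epsilon\le1/4$. Let $D_X$ be uniform on $2k$ linearly independent documents, arranged in pairs. In each pair, choose uniformly which document has $f_t=1$. Set $\eta_1=\frac12+\gamma$ and $\eta_0=\frac12-\gamma$. Then $\nu=1/2$, and $M$ is independent of the choices.

The difference $G(f_t)-G(f)$ is $2\gamma$ times the fraction of documents on which $f\ne f_t$. A successful algorithm therefore errs on an expected fraction of at most $0.1+0.25=0.35$.

Reversing one pair changes the law of a positive example by a Kullback–Leibler divergence of at most
$$\frac1k\cdot\frac{4\gamma^2}{1/4-\gamma^2}\le\frac{22\gamma^2}k .$$
If $n_1\le k/(200\gamma^2)$, Pinsker's inequality bounds the total variation distance between the two laws of $P$ by $1/4$. Averaged over the choices, each document is then misclassified with probability at least $3/8>0.35$, a contradiction. □

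**Proof.** (Theorem 4) Use the labels as marks, with $P_0=\emptyset$. In case (a), $\Pr[f(X)\neq Y]=\eta+2\operatorname{Reg}_{1/2}(f)$, and Lemma 9 applies.

In case (b), let $\tilde y_i=(2s_i-1)/(1-2\eta)$. Then (2) holds with $\sigma=2/(1-2\eta)$, and $|\bar y_i|\le\sigma/2$. Run the descent once, from $g^{(0)}=0$, with
$$K=\lceil\log_2(1/\epsilon)\rceil,\qquad m=\lceil\epsilon n/K\rceil,\qquad H=K\sigma^2n .$$
Since $|g_i^*|\le K+\sigma/2$, we have $\Psi(0)\le\sum_i|\bar y_i||g_i^*|\le H$. Condition (5) holds for $n=\lceil Cd\sigma^3L^2K^2/\epsilon^{5/2}\rceil$, where now $L=O_\eta(\ell)$.

Given the pool, the expected rate of disagreement between a sign vector $v$ and independently redrawn labels is
$$\frac12-\frac{1-2\eta}{2n}\langle\bar y,v\rangle .$$
By Proposition 8(b), this rate is at most $\eta+O(\epsilon)$ for some recorded classifier. The functions $x\mapsto\Pr[Y\ne f(x)\mid X=x]$, for $f\in F$, have pseudo-dimension at most $d$. By Fact A, that classifier has true error at most $\eta+O(\epsilon)$. Selecting among the recorded classifiers on $n$ new examples loses a further $O(\epsilon)$. Rescaling $\epsilon$ completes the proof. □
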